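# Weighted Gaussian approximation for generalized $L$-statistics of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n$ be the empirical distribution function of the values of a symmetric kernel over all $m$-subsets of a sample of size $n$. Put $H=EH_n$ and $k=n/m$. We couple $k(H_n-H)$ with a Gaussian process so that, with probability at least $1-e^{-x}$, the error at every $y$ is at most $C\{\log(2+kH(y)(1-H(y)))+x\}$. The constant is absolute, and nothing is assumed about the kernel, its order or the sampling distribution. This extends the Mason–van Zwet inequality to all $U$-statistics, and hence to all subsampling distributions. It yields a quantitative form of Stigler's theorem for trimmed $U$-statistics in which the order may grow and the trimming proportions may vanish. The main tool is a Gaussian coupling, with error free of the sample size, for all bounded classes with uniform covering numbers $O(\varepsilon^{-2})$.

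## 1. Introduction and statement of results

Borovskikh and Weber [6] found the limit law of a trimmed $U$-statistic without any continuity assumption. This carried the theorem of Stigler [27] over to the generalized $L$-statistics of Serfling [24]. In their result the kernel and the trimming proportions are fixed, and no rate is given. Much more is known for ordinary $L$-statistics, largely because of the weighted approximation of the empirical process by a Brownian bridge. We construct such an approximation for $U$-statistics of every order.

Let $X,X_1,\dots,X_n$ be independent with a common law on a measurable space, and let $h$ be a real symmetric measurable function of $m\le n$ arguments. Write $U_n(\phi)$ for the average of a symmetric kernel $\phi$ over all subsets of the sample of the appropriate size. Put
$$H(y)=P\{h(X_1,\dots,X_m)\le y\},\qquad H_n(y)=U_n(\mathbf 1\{h\le y\}),\qquad k=n/m .$$
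When $m$ grows with $n$, $H_n$ is the subsampling distribution of the statistic $h$ (Politis and Romano [20]). With left-continuous inverses, the generalized $L$-statistic with weight function $J$ and its centering are
$$T_n(J)=\int_0^1J(t)H_n^{-1}(t)\,dt,\qquad \theta(J)=\int_0^1J(t)H^{-1}(t)\,dt .$$
For $J=\mathbf 1_{[\alpha,\beta]}$ we obtain the trimmed $U$-statistic $T_{\alpha\beta}$ and its centering $\theta_{\alpha\beta}$.

For $m=1$, the optimal uniform approximation of $H_n$ is due to Komlós, Major and Tusnády [16]. Its weighted forms are due to Csörgő, Csörgő, Horváth and Mason [9] and Mason and van Zwet [17]. Csörgő, Haeusler and Mason [10] used them to find the limit laws of sums with vanishing trimming proportions; see also Griffin and Pruitt [13]. For a fixed kernel with $m\ge2$, Silverman [25] proved weighted weak convergence, and Dehling, Denker and Philipp [11] proved an almost sure invariance principle.

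The extensions of the dyadic construction by Koltchinskii [15], Rio [21] and Cattaneo and Yu [8] need regularity on the sample space, which an arbitrary kernel lacks. Couplings based on entropy alone (Berthet and Mason [4], Cattaneo, Masini and Underwood [7]) apply to the linear part of $\sqrt n(H_n-H)$, but with slow polynomial rates. The Gaussian bound in [7] gives $n^{-1/10}$, up to logarithms. Ruan [23] obtains the rate $n^{-1/2}$ for certain quadratic costs in Hilbert space. For growing $m$, deviation bounds for the nonlinear part of a $U$-statistic were given by Minsker [18] and by Ritzwoller and Syrgkanis [22].

To allow atoms, take an independent uniform variable $W$ and put $h^*=H(h-)+W(H(h)-H(h-))$. Then $h^*$ is uniform on $(0,1)$ and $h=H^{-1}(h^*)$ a.s. Define
$$\chi_t=P(h^*\le t\mid X_1,\dots,X_m),\qquad g_t(X_1)=E(\chi_t\mid X_1),\qquad 0\le t\le1 .$$
Both are nondecreasing in $t$, take values in $[0,1]$ and have mean $t$. Almost surely, $\chi_{H(y)}=\mathbf 1\{h\le y\}$ for all $y$. Let $G$ be a centered Gaussian process with
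$$EG(s)G(t)=m\operatorname{Cov}(g_s(X),g_t(X)).$$
Since $m\operatorname{Var}E(\phi\mid X_1)\le\operatorname{Var}\phi$ for symmetric $\phi$, we have
$$E(G(t)-G(s))^2\le|t-s|,\qquad G(0)=G(1)=0. \tag{1}$$
We take $G$ continuous.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For all $m\le n$, every kernel and every law of $X$, the process $G$ can be defined on an extension of the probability space so that, for each $x\ge0$, with probability at least $1-e^{-x}$,*
$$\big|k(H_n(y)-H(y))-\sqrt k\,G(H(y))\big|\le C\big\{\log\big(2+kH(y)(1-H(y))\big)+x\big\}\quad\text{for all }y. \tag{2}$$

In particular, for $0\le\nu<1/2$,
$$\sup_{1/k\le H(y)\le1-1/k}\frac{k^\nu\,|\sqrt k(H_n(y)-H(y))-G(H(y))|}{\{H(y)(1-H(y))\}^{1/2-\nu}}=O_P(1),$$
uniformly in the order, the kernel and the distribution.

For $0<\alpha<\beta<1$ and $z\ge0$, put
$$\kappa=k\min(\alpha,1-\beta),\qquad \alpha_z=\alpha-z\sqrt{\alpha/k},\qquad \beta_z=\beta+z\sqrt{(1-\beta)/k}.$$
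Let $\sigma_z^2$ be the variance of the Winsorized kernel $H^{-1}((h^*\vee\alpha_z)\wedge\beta_z)$, and let $\sigma=\sigma_0$. The Gaussian counterpart of $T_n(J)-\theta(J)$ is
$$\Lambda(J)=-\int_{\mathbb R}\int_{H(y)}^{H(y)+G(H(y))/\sqrt k}J(t)\,dt\,dy .$$

**Corollary 1.2.** *Let $1\le z\le\sqrt\kappa/2$. With probability at least $1-Ce^{-cz^2}$,*
$$\sqrt k\,|T_n(J)-\theta(J)-\Lambda(J)|\le C\sigma_z\,\frac{\log\kappa+z^2}{\sqrt\kappa}$$
*for all measurable $J$ with $|J|\le\mathbf 1_{[\alpha,\beta]}$. The constants $c,C>0$ are absolute.*

The next corollary gives the limit laws of [10] for $U$-statistics. Put
$$\varphi_n(u)=\frac{\sqrt\alpha}{\sigma}\Big\{H^{-1}\big(\alpha+u\sqrt{\alpha/k}\big)-H^{-1}(\alpha)\Big\},$$
$$\psi_n(u)=\frac{\sqrt{1-\beta}}{\sigma}\Big\{H^{-1}\big(\beta+u\sqrt{(1-\beta)/k}\big)-H^{-1}(\beta)\Big\}.$$

**Corollary 1.3.** *Let $m$, $h$, the law of $X$, $\alpha$ and $\beta$ depend on $n$, with $\kappa\to\infty$, $\liminf(\beta-\alpha)>0$ and $\sigma>0$. If the sequences $\varphi_n(u)$ and $\psi_n(u)$ are bounded for each real $u$, then*
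$$\frac{\sqrt k}{\sigma}(T_{\alpha\beta}-\theta_{\alpha\beta})=Z-\int_0^{Z_\alpha}\varphi_n(u)\,du+\int_0^{Z_\beta}\psi_n(u)\,du+o_P(1),$$
*where*
$$Z=-\frac1\sigma\int_{\{\alpha\le H<\beta\}}G(H(y))\,dy,\qquad Z_\alpha=-\frac{G(\alpha)}{\sqrt\alpha},\qquad Z_\beta=-\frac{G(\beta)}{\sqrt{1-\beta}}$$
*are jointly Gaussian with variances at most one.*

Thus the statistic is asymptotically normal if $\varphi_n,\psi_n\to0$ and $\operatorname{Var}Z$ stays away from zero. For degenerate kernels the limit on this scale may be zero. If everything except $n$ is fixed and $\Delta_t=H^{-1}(t+)-H^{-1}(t)$, then $\sqrt k(T_{\alpha\beta}-\theta_{\alpha\beta})$ converges in law to
$$-\int_{\{\alpha<H<\beta\}}G(H(y))\,dy-\Delta_\alpha G(\alpha)^++\Delta_\beta G(\beta)^-,$$
which is the limit found in [6], up to normalization.

We also obtain the invariance principle of [11] with the error that [16] gives for $m=1$.

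**Theorem 1.4.** *For a fixed kernel and an infinite sample, there are independent copies $G_1,G_2,\dots$ of $G$, on an extension of the probability space, such that*
$$\sup_y\Big|n(H_n(y)-H(y))-\sqrt m\sum_{i\le n}G_i(H(y))\Big|=O(\log^2n)\quad\text{a.s.}$$

An error of order $\log n$ for the linear part of $H_n$ would not give (2), since $k$ and $\kappa$ may grow arbitrarily slowly. We need a coupling in which $n$ does not appear.

Call $\mathcal S\subset\mathbb R^p$ *narrow* if the following holds for every finite family $(a_i)_{i\in\mathcal I}$ in $\mathcal S$, every positive probability vector $w$ on $\mathcal I$ and every $r>0$. There is a subspace $E\subset\mathbb R^{\mathcal I}$ of dimension at most $r$ such that each coordinate function $f_d(i)=a_i(d)$, $1\le d\le p$, splits as
$$f_d=f_d'+f_d'',\qquad f_d'\in E,\qquad \max_i|f_d''(i)|\le1,\qquad \sum_iw(i)f_d''(i)^2\le1/r. \tag{3}$$
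Taking $r<1$ shows that $\mathcal S\subset[-1,1]^p$. Narrowness does not depend on how the coordinates are numbered.

**Theorem 1.5.** *Let $S$ be a finite sum of independent random vectors with values in a narrow set. There is a coupling of $S$ with a Gaussian vector $Y$ of the same mean and covariance such that*
$$E\exp\{c|S(d)-Y(d)|\}\le2d,\qquad d=1,\dots,p,$$
*where $c>0$ is absolute.*

The nondecreasing vectors in $[0,1]^p$ form a narrow set. To see this, for each integer $1\le l\le r$ select the first $f_d$ whose $w$-mean is at least $l/r$, if there is one. Approximate each $f_d$ by the last selected function not after it, or by zero. The difference lies in $[0,1]$ and has mean at most $1/r$.

Theorem 1.5 does not require monotonicity, however. Suppose a class of functions is bounded by one and has $L^2(P')$ covering numbers at most $M\varepsilon^{-2}$ for all probability measures $P'$ and all $\varepsilon\le1$. Approximation by nets shows that the values of any $p$ of its members, divided by $2\sqrt M$, form a narrow set.

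**Example.** The order $\log k$ in (2) cannot be lowered for any sequence of orders with $k\to\infty$. Let $X$ be uniform on $[0,1]$ and $h=\max(x_1,\dots,x_m)$. Then $H(y)=y^m$ and $\sqrt k\,G(H(y))=\sqrt n\,y^{m-1}B(y)$, where $B(y)=B_0(y)-yB_0(1)$ and $B_0$ is a Brownian motion.

On $[1-1/(2m),1]$ we have $y^{m-1}\ge1/2$ and $\sup|B|=O_P(m^{-1/2})$. This interval contains $\lfloor8k/\log k\rfloor$ disjoint intervals of length $\ell=(\log k)/(16n)$. On each, $B_0$ falls by at least $\sqrt{\ell\log k}$ with probability of order $(k\log k)^{-1/2}$. With probability tending to one this happens on some interval, and there the increment of $kH+\sqrt k\,G(H)$ is at most
$$n\ell-\tfrac12\sqrt{n\ell\log k}+o_P(1)=-\tfrac1{16}\log k+o_P(1).$$
Since $H_n$ is nondecreasing, every coupling has maximal error at least $\frac1{32}\log k-o_P(1)$.

## 2. Proofs

We prove Theorem 1.5 first. Symmetrization reduces it to two tasks: replacing random signs by Gaussian variables (Lemma 2.5), and replacing an empirical covariance by its mean (which uses Lemma 2.2). Signs are replaced a fixed proportion at a time, in the spirit of Beck's partial coloring method [3]. The determinant argument in Lemma 2.1 is related to the analysis of online least squares [2]. Bounding a transport through a velocity that is a conditional expectation follows Bonis [5].

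Throughout, $c,C$ are positive absolute constants and $a\lesssim b$ means $a\le Cb$. The Euclidean norm is $|\cdot|$, and $\|v\|_w^2=\sum_iw(i)v(i)^2$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$.

For a random vector $Y$ in $\mathbb R^p$, define the norm
$$[Y]=\inf\{b>0:\ Ee^{|Y(d)|/b}\le2d\text{ for all }d\}.$$
By Jensen's inequality, bounds $Ee^{\pm cY(d)}\le(2d)^C$ imply $[Y]\lesssim1$. Let $\delta(Y,Y')$ be the infimum of $[Y-Y']$ over all couplings. It satisfies the triangle inequality, by gluing. It is lower semicontinuous under weak convergence, by tightness and Fatou's lemma.

If $\vartheta$ has independent centered coordinates in $[-1,1]$ and $\mathcal L$ is linear, then
$$Ee^{t|\mathcal L\vartheta|^2}\le e^{2t\|\mathcal L\|_{\rm HS}^2},\qquad0\le t\le1/(4\|\mathcal L\|^2). \tag{4}$$
Indeed, for a standard Gaussian vector $\gamma$, the left side equals $Ee^{\sqrt{2t}\langle\gamma,\mathcal L\vartheta\rangle}\le Ee^{t|\mathcal L^T\gamma|^2}$, and the last expectation is explicit.

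In Lemmas 2.1–2.5, $(a_i)_{i\in\mathcal I}$ is a finite family in a narrow set. The matrix $A$ has columns $a_i$ and rows $f_d$. We put
$$\mu(d,r)=\min(1,d/r),\qquad\rho(Q,i)=\max_d\,(f_d-Qf_d)(i)^2 .$$

**Lemma 2.1.** *Let $\mathcal I$ be linearly ordered, let $w$ be a positive probability vector that is nondecreasing in this order, and let $r\ge1$. There is a lower triangular matrix $Q$ with*
$$\|Q\|\le4,\qquad\|Q\|_{\rm tr}\lesssim r,\qquad\|f_d-Qf_d\|_w^2\lesssim\frac{\mu(d,r)}r\ \text{ for all }d,\qquad\sum_iw(i)\rho(Q,i)\lesssim1 .$$

*Proof.* Let $2^q\le r<2^{q+1}$. For $0\le j\le q$, let $E_j$ be spanned by the $f_d$ with $d\le2^j$ and by the subspaces in (3) for the parameters $1,2,4,\dots,2^j$. Then $\dim E_j\le3\cdot2^j$. Put $E_{-1}=\{0\}$ and $E_{q+1}=\mathbb R^{\mathcal I}$, and let $\Pi_j$ be the orthogonal projection in $L^2(w)$ onto $E_j\ominus E_{j-1}$. We have $\|\Pi_jf_d\|_w^2\le2^{1-j}$, and $\Pi_jf_d=0$ if $d\le2^{j-1}$. Hence the contraction $T=\sum_{j=0}^{q+1}2^{j-q-1}\Pi_j$ of $L^2(w)$ satisfies
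$$\|Tf_d\|_w^2\lesssim\mu(d,r)/r,\qquad-\log\det T\lesssim r .$$

By Gram–Schmidt, $T=OR$, where $O$ is an isometry of $L^2(w)$ and $R$ is lower triangular with positive diagonal. So $R$ is a contraction of $L^2(w)$, $\|Rf_d\|_w=\|Tf_d\|_w$, and
$$\operatorname{tr}(I-R)\le-\sum_i\log R_{ii}\lesssim r .$$
Triangularity gives $\sum_{i\le i_0}w(i)(Rv)(i)^2\le\sum_{i\le i_0}w(i)v(i)^2$ for every $i_0$. Since $1/w$ is a nonnegative combination of indicators of initial segments, $R$ is also a Euclidean contraction. For either inner product, therefore,
$$\|I-R\|_{\rm HS}^2\le2\operatorname{tr}(I-R)\lesssim r .$$

Take $Q=(I-R)^2$. Since $I-Q=(2I-R)R$, the first three bounds follow. For the last, use (3) with parameter $2^q$ to write
$$f_d-Qf_d=f_d''-Qf_d''+(I-Q)f_d' .$$
The first term is bounded by one. Each of the others has the form $Mv$ with $\|v\|_w^2\lesssim1/r$, where $M$ is $Q$ or the $L^2(w)$ projection onto $(I-Q)E_q$. Finally, $\sum_iw(i)\sup_{\|v\|_w\le1}(Mv)(i)^2$ is the squared Hilbert–Schmidt norm of $M$ on $L^2(w)$, which is $O(r)$ in both cases. ∎

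**Lemma 2.2.** *There is a linear map $v\mapsto B(v)$ from $\mathbb R^{\mathcal I}$ to matrices, with $B(v)+B(v)^T=\operatorname{diag}v$, such that the operators $\mathcal B_d:v\mapsto B(v)f_d$ satisfy*
$$\|\mathcal B_d\|\lesssim1,\qquad\|\mathcal B_d\|_{\rm HS}^2\lesssim\log(2d).$$

*Proof.* Choose $L\ge1$ with $2^L\ge|\mathcal I|$. Put $Q_{-1}=Q_0=0$ and $Q_L=I$. For $0<j<L$, let $Q_j$ range over the compact convex set
$$\mathcal C_j=\{Q:\ \|Q\|\le4,\ \|Q\|_{\rm tr}\le C2^j\},$$
with $C$ from Lemma 2.1. For $0\le j<L$, set $P_j=(Q_{j+1}-Q_{j-1})/2$ and
$$\omega_j(i)=\sum_{l=0}^j2^{-(l+j)/2}\Big((P_lP_l^T)^{1/2}+P_j(P_l^TP_l)^{1/2}P_j^T\Big)_{ii}.$$
These weights are nonnegative and continuous in the $Q$'s, and $\sum_i\omega_j(i)\lesssim1$. We claim that the $Q_j$ can be chosen so that, for all $0\le j<L$ and all $d$,
$$\sum_i\omega_j(i)(f_d-Q_jf_d)(i)^2\lesssim2^{-j}\mu(d,2^j),\qquad\max_i\rho(Q_j,i)\lesssim1. \tag{5}$$

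This is trivial for $j=0$. For the other $j$, introduce probability vectors $\pi_j$. Map $(Q_j,\pi_j)_j$ to the set of all $(Q_j',\pi_j')_j$ such that:

- $Q_j'\in\mathcal C_j$ satisfies the first bound in (5), with $\omega_j$ computed from the unprimed matrices;
- $\sum_i\pi_j(i)\rho(Q_j',i)\le C'$;
- $\pi_j'$ maximizes $\sum_i\pi_j'(i)\rho(Q_j,i)$ over probability vectors.

For suitable absolute constants this set is nonempty. Indeed, apply Lemma 2.1 with $r=2^j$ and $w$ proportional to $\omega_j+\pi_j+1/|\mathcal I|$, ordering $\mathcal I$ by $w$. The map has convex values and a closed graph. Kakutani's theorem gives a fixed point, which satisfies (5).

Now define
$$B(v)=\tfrac12\sum_{j=1}^L(Q_j+Q_{j-1})^T\operatorname{diag}(v)\,(Q_j-Q_{j-1}).$$
The sum $B(v)+B(v)^T$ telescopes to $\operatorname{diag}v$. Fix $d$, and put $D_j=\operatorname{diag}(f_d-Q_jf_d)$ and $\mu_j=\mu(d,2^j)$. Summation by parts gives $\mathcal B_d^T=\sum_{j=0}^{L-1}T_j$ with $T_j=D_jP_j$.

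By the singular value decomposition, $P_l=M_lN_l^T$ with $M_lM_l^T=(P_lP_l^T)^{1/2}$ and $N_lN_l^T=(P_l^TP_l)^{1/2}$. By (5), $\|D_j\|\lesssim1$ and
$$\|D_jM_l\|_{\rm HS}^2+\|T_jN_l\|_{\rm HS}^2\lesssim2^{(l-j)/2}\mu_j,\qquad l\le j .$$
We have $T_jT_l^T=(T_jN_l)(D_lM_l)^T$ and $T_j^TT_l=P_j^TD_l(D_jM_l)N_l^T$. Thus, for $l\le j$,
$$\|T_jT_l^T\|_{\rm tr}\lesssim2^{(l-j)/4}\sqrt{\mu_j\mu_l},\qquad\|T_j^TT_l\|\lesssim2^{(l-j)/4}.$$
The Cotlar–Stein lemma gives $\|\mathcal B_d\|\lesssim1$. Taking traces gives $\|\mathcal B_d\|_{\rm HS}^2\lesssim\sum_j\mu_j\lesssim\log(2d)$. ∎

**Lemma 2.3.** *Let $u=|\mathcal I|$. There are a set $\mathcal D\subset\mathcal I$ with $|\mathcal D|\ge u/2$ and linear maps $M_i$, $i\in\mathcal D$, from $\mathbb R^{\mathcal D}$ to symmetric $\mathcal D\times\mathcal D$ matrices, such that, for all $v\in\mathbb R^{\mathcal D}$ and all $d$,*
$$\langle M_i(v)v,v\rangle=v(i)^3,\qquad\sum_i|\langle M_i(f_d)v,v\rangle|\lesssim|v|^2,\qquad\sum_i\|M_i(f_d)\|_{\rm HS}^2\lesssim\mu(d,u)^{1/10}.$$
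*Here $f_d$ is restricted to $\mathcal D$.*

*Proof.* Put $s_j=2^{(3/2)^j}$, and let $L\ge1$ be minimal with $s_L\ge u$. For $0<j<L$, let $\mathcal Q_j$ be the compact convex set of matrices satisfying, for all $d$,
$$\|Q\|\le4,\quad\|Q\|_{\rm HS}^2\le\frac{Cu\log s_j}{s_j},\quad|f_d-Qf_d|^2\le Cs_j\,\mu(d,u/s_j),\quad\max_i\rho(Q,i)\le C. \tag{6}$$

**Triangular elements.** If $C$ is large, then for every linear order on $\mathcal I$ the set $\mathcal Q_j$ contains a lower triangular matrix. By the minimax theorem, it suffices to prove this with the last bound replaced by $\sum_i\pi(i)\rho(Q,i)\le C$, for a given probability vector $\pi$.

Take $Q$ block diagonal. On $\{\pi>s_j/u\}$, which has at most $u/s_j$ elements, use the identity. Divide the remaining indices into $\{\pi\le1/u\}$ and the $O(\log s_j)$ classes $\{2^{b-1}<u\pi\le2^b\}$. On each class use Lemma 2.1 with uniform weights and $r=u/s_j$. The sum over these classes of (size) $\times$ (maximum of $\pi$) is at most $3$, so all four bounds follow.

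**Choice of $\mathcal D$.** Put $Q_0=I$ and $Q_L=0$. Given $Q_j\in\mathcal Q_j$, let $q_j(i)$ be row $i$ of $Q_j$, and set
$$\Phi(i)=\sum_{0<j<L}s_j^{0.9}\Big(|q_j(i)|^2+\sum_{0\le l<j}|Q_jq_l(i)|^2\Big).$$
By (6), $\sum_i\Phi(i)\lesssim u\sum_j(j+1)s_j^{-0.1}\log s_j\lesssim u$.

Map $(Q_j)$ to the set of $(Q_j')\in\prod_j\mathcal Q_j$ whose $(i,i')$ entries vanish whenever $\Phi(i')>\Phi(i)$. This set is convex, and it is nonempty by the previous step. The graph is closed, because strict inequalities between values of $\Phi$ persist under small perturbations. Take a Kakutani fixed point, and let $\mathcal D$ be the set where $\Phi$ is at most twice its average.

Then $|\mathcal D|\ge u/2$, and the rows indexed by $\mathcal D$ are supported in $\mathcal D$. We restrict all matrices and vectors to $\mathcal D$. The bounds (6) remain valid, and
$$|q_j(i)|^2\lesssim s_j^{-0.9},\qquad|Q_jq_l(i)|^2\lesssim s_j^{-0.9}\quad(l<j). \tag{7}$$

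**The maps $M_i$.** Define them by
$$\langle M_i(f)v,v\rangle=\sum_{j=0}^{L-1}(Q_jf-Q_{j+1}f)(i)\,\big\{(Q_jv)^2+(Q_jv)(Q_{j+1}v)+(Q_{j+1}v)^2\big\}(i).$$
For $f=v$ the sum telescopes to $v(i)^3$.

Put $b_j=(Q_j-Q_{j+1})f_d$ and $b_{-1}=0$. By (6), and by $|f_d|^2\le u\le s_L$ when $j=L-1$,
$$\max_i|b_j(i)|\lesssim1,\qquad|b_j|^2\lesssim s_{j+1}\,\mu(d,u/s_{j+1})\le s_j^{1.65}\mu(d,u)^{1/10}.$$
By (7) and Minkowski's inequality,
$$\Big(\sum_i\|M_i(f_d)\|_{\rm HS}^2\Big)^{1/2}\lesssim\sum_js_j^{0.825-0.9}\mu(d,u)^{1/20}\lesssim\mu(d,u)^{1/20}.$$

For the remaining bound, let $D_j$ be diagonal with entries $|b_j(i)|+|b_{j-1}(i)|$, and let $T_j=D_j^{1/2}Q_j$. Then $\sum_i|\langle M_i(f_d)v,v\rangle|\lesssim\sum_j|T_jv|^2$ and $\|T_j\|\lesssim1$. For $j\ge l+2$, (7) gives
$$\|T_lT_j^T\|^2\lesssim\|Q_jQ_l^TD_lQ_lQ_j^T\|\lesssim\|D_lQ_lQ_j^T\|_{\rm HS}\lesssim s_{l+1}^{1/2}s_j^{-0.45}\le s_j^{-0.1}.$$
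The symmetric matrix $(\|T_lT_j^T\|)_{l,j}$ therefore has bounded row sums. By Schur's test, $\|\sum_jT_j^TT_j\|\lesssim1$. ∎

From now on, $\tau=1/100$.

**Lemma 2.4.** *Let $\mathcal D$ be as in Lemma 2.3. Let $\xi$ be uniform on $\{-1,1\}^{\mathcal D}$, and let $\eta\sim N(0,\tau I)$ be independent of $\xi$. This pair can be coupled with $\zeta\sim N(0,(1+\tau)I)$ so that, for all $d$,*
$$Ee^{\lambda\langle f_d,\xi+\eta-\zeta\rangle}\le\exp\{C\mu(d,u)^{1/10}\},\qquad|\lambda|\le c .$$

*Proof.* Let $\gamma,\gamma'$ be independent standard Gaussian vectors, independent of $\xi$. For $0\le s\le1$, put
$$a=\sqrt s,\qquad v=1+\tau/2-s,\qquad y_s'=a\xi+\sqrt v\,\gamma',\qquad y_s=y_s'+\sqrt{\tau/2}\,\gamma .$$
Then $y_0$ has the law of $\zeta$, and $y_1$ has the law of $\xi+\eta$.

In one dimension, for a test function $\phi$ and $\psi(t)=E\phi(t+\sqrt v\gamma')$,
$$\frac d{ds}E\phi(y_s')=\frac{\psi'(a)-\psi'(-a)}{4a}-\frac{\psi''(a)+\psi''(-a)}4=-\frac1{4a}\int_{-a}^at\,\psi'''(t)\,dt .$$
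This equals $E\vartheta_s(y_s')\phi'''(y_s')$, where
$$\vartheta_s(y)=-\frac1{4a\cosh(ay/v)}\int_{-a}^at\,e^{ty/v+(a^2-t^2)/(2v)}\,dt .$$
The function $\vartheta_s$ is odd and bounded by $e^{1/\tau}$. Applying this to each coordinate gives
$$\frac d{ds}E\phi(y_s)=\sum_iE\,\vartheta_{s,i}\,\partial_i^3\phi(y_s),$$
where the $\vartheta_{s,i}=\vartheta_s(y_s'(i))$ are independent, centered, bounded and independent of $\gamma$.

The first assertion of Lemma 2.3 is a polynomial identity, so $\partial_i^3=\langle M_i(\nabla)\nabla,\nabla\rangle$. Two integrations by parts in $\gamma$ give $\frac d{ds}E\phi(y_s)=E\langle V_s,\nabla\phi(y_s)\rangle$, where $V_s$ is defined by
$$\langle f,V_s\rangle=\frac2\tau\big\{\langle M(f)\gamma,\gamma\rangle-\operatorname{tr}M(f)\big\},\qquad M(f)=\sum_i\vartheta_{s,i}M_i(f).$$
By Lemma 2.3, $\|M(f_d)\|\lesssim1$ surely. Integrating first in $\gamma$ and then using (4), we obtain, for $|\lambda|\le c$,
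$$Ee^{\lambda\langle f_d,V_s\rangle}\le Ee^{C\lambda^2\|M(f_d)\|_{\rm HS}^2}\le\exp\{C\mu(d,u)^{1/10}\}.$$

The laws of $y_s$ form a weakly continuous solution of the continuity equation with square integrable velocity $b_s(y)=E(V_s\mid y_s=y)$. By the superposition principle [1, Theorem 8.2.1], such a solution is the family of marginals of a process $\tilde y_s$ with absolutely continuous paths and $d\tilde y_s/ds=b_s(\tilde y_s)$. Jensen's inequality gives
$$Ee^{\lambda\langle f_d,\tilde y_1-\tilde y_0\rangle}\le\int_0^1Ee^{\lambda\langle f_d,V_s\rangle}\,ds .$$
Take $\zeta=\tilde y_0$, and draw $(\xi,\eta)$ conditionally on $\xi+\eta=\tilde y_1$. ∎

**Lemma 2.5.** *If $\xi$ is uniform on $\{-1,1\}^{\mathcal I}$ and $\gamma$ is standard Gaussian, then $\delta(A\xi,A\gamma)\lesssim1$.*

*Proof.* For $\mathcal J\subset\mathcal I$, write $C_{\mathcal J}=\sum_{i\in\mathcal J}a_ia_i^T$.

**Ordering the indices.** Suppose $u=|\mathcal I|\ge8$. Let $\Pi$ be the orthogonal projection onto the span of the $f_d$ with $d\le u/4$ and of the subspace in (3) for uniform $w$ and $r=u/4$. Its rank is at most $u/2$. The matrix $K_{\mathcal I}=A(I-\Pi)A^T$ satisfies $K_{\mathcal I}(d,d)\lesssim\mu(d,u)$.

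We use the restricted invertibility theorem in the form of Spielman and Srivastava [26]. For a $u\times u$ matrix $M\ne0$ and $0<\varepsilon<1$, there is a set $\mathcal J$ of at least $\lfloor\varepsilon^2\|M\|_{\rm HS}^2/\|M\|^2\rfloor$ indices such that $|Mv|^2\ge(1-\varepsilon)^2u^{-1}\|M\|_{\rm HS}^2|v|^2$ for all $v$ supported in $\mathcal J$.

With $M=I-\Pi$ and $\varepsilon=1/2$, we get $|\mathcal J|\ge u/16$ and $\|\operatorname{diag}(\mathbf 1_{\mathcal J})\Pi\|^2\le7/8$. Hence, for every $v$,
$$|v|\le\sqrt8\,|v\mathbf 1_{\mathcal I\setminus\mathcal J}|+(\sqrt8+1)|v-\Pi v|,$$
and so $C_{\mathcal I}\le23(C_{\mathcal I\setminus\mathcal J}+K_{\mathcal I})$ in the positive semidefinite order. For $u<8$, the same conclusions hold with $\mathcal J=\mathcal I$ and $K_{\mathcal I}=C_{\mathcal I}$.

Apply Lemma 2.3 to $\mathcal J$, remove the resulting set from $\mathcal I$, and repeat until nothing is left. Number the removed sets $\mathcal D_1,\dots,\mathcal D_L$ in reverse order of removal. Put
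$$\mathcal I_j=\mathcal D_1\cup\dots\cup\mathcal D_j,\qquad \mathcal I_0=\emptyset,\qquad K=\sum_{j=1}^LK_{\mathcal I_j}.$$
Since $|\mathcal I_{j-1}|\le\frac{31}{32}|\mathcal I_j|$,
$$K(d,d)\lesssim\sum_j\mu(d,|\mathcal I_j|)^{1/10}\lesssim\log(2d). \tag{8}$$
Set $\Xi_j=K+\frac{1-3\tau}2C_{\mathcal I_j}$. Because $46\tau\le(1-3\tau)/2$, we have
$$2\tau C_{\mathcal D_j}\le\Xi_{j-1}. \tag{9}$$

**The coupling.** Let $A_j$ consist of the columns in $\mathcal D_j$. We first specify the law of a block of variables for each $j$. Take $(\xi_j,\eta_j,\zeta_j)$ from Lemma 2.4, and an independent copy $\eta_j'$ of $\eta_j$. Put $\zeta_j'=\zeta_j/2+\nu_j$ and $\zeta_j''=\zeta_j/2-\nu_j$, with an independent $\nu_j\sim N(0,\frac{1+\tau}4I)$. Then $\eta_j',\zeta_j',\zeta_j''$ are independent, and $\xi_j$ is independent of $b_j=\eta_j+\eta_j'$.

Start with $Y_0\sim N(0,K)$, and suppose that $Y_{j-1}\sim N(0,\Xi_{j-1})$. By (9), this is the law of $O_j+A_jb_j$ for a Gaussian vector $O_j$ independent of $b_j$. Using fresh randomness, draw $(O_j,b_j)$ conditionally on $O_j+A_jb_j=Y_{j-1}$, and then draw the rest of block $j$ conditionally on $b_j$. Put
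$$Y_j=O_j+A_j\zeta_j',\qquad e_j=A_j(\xi_j+\eta_j-\zeta_j).$$
The vector $O_j$ is independent of block $j$, so $Y_j\sim N(0,\Xi_j)$. By induction, the $\xi_j$ are independent, and $Y_j,\eta_1',\zeta_1'',\dots,\eta_j',\zeta_j''$ are independent. Summing over $j$,
$$Y_0+A\xi=Y_L+\sum_jA_j(\eta_j'+\zeta_j'')+\sum_je_j .$$
The first two terms on the right add up to a $N(0,K+AA^T)$ vector, which we represent as $Y'+A\gamma$ with $Y'\sim N(0,K)$. Thus
$$A\xi-A\gamma=Y'-Y_0+\sum_je_j .$$
By (8), $[Y']+[Y_0]\lesssim1$.

**Adding the errors.** Fix $d$ and $|\lambda|\le c/3$, and put
$$F_j(y)=E\Big(\exp\Big\{\lambda\sum_{l\le j}e_l(d)\Big\}\,\Big|\,Y_j=y\Big).$$
For $\phi\ge0$, the construction gives
$$EF_j(Y_j)\phi(Y_j)=E\,F_{j-1}(O_j+A_jb_j)\,e^{\lambda e_j(d)}\,\phi(O_j+A_j\zeta_j').$$
Fix $O_j$. Given $(\xi_j,\eta_j,\zeta_j)$, the vectors $b_j$ and $\zeta_j'$ are independent, with conditional laws depending only on $\eta_j$ and on $\zeta_j$, respectively. The Gaussian pairs $(b_j,\eta_j)$ and $(\zeta_j',\zeta_j)$ have coordinatewise correlation $2^{-1/2}$. By Nelson's hypercontractive inequality [19], conditional expectation at this correlation is a contraction from $L^2$ to $L^3$.

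Hölder's inequality with exponents $(3,3,3)$, followed by Cauchy–Schwarz in $O_j$, now gives
$$\|F_j(Y_j)\|_2\le\|F_{j-1}(Y_{j-1})\|_2\,\|e^{\lambda e_j(d)}\|_3 .$$
By Lemma 2.4 and (8), $E\exp\{\lambda\sum_je_j(d)\}\le(2d)^C$. Hence $[\sum_je_j]\lesssim1$. ∎

**Proof of Theorem 1.5.** Let $S=V_1+\dots+V_n$ have covariance $\Sigma$, and let $\delta_0=\delta(S-ES,N(0,\Sigma))$. We must show that $\delta_0\lesssim1$. By lower semicontinuity, we may assume that each $V_i$ takes finitely many values.

Let $\delta_j$ be the corresponding distance for a sum of $2^j$ independent copies of $S$. Hoeffding's lemma gives $\delta_j\lesssim\sqrt{2^jn}$. It therefore suffices to prove, for every such $S$, that
$$\delta_0\le C+\delta_1/2, \tag{10}$$
and to iterate.

Let $V_i^l,\tilde V_i^l$, $l\ge1$, be independent copies of $V_i$, and put $W_i^l=V_i^l-\tilde V_i^l$. Using (3) twice, with parameter $r/2$, shows that $(\mathcal S-\mathcal S)/3$ is narrow. So the lemmas apply to the $W_i^l/3$. With $\gamma$ an independent standard Gaussian vector, put
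$$R=\sum_i(V_i^1+\tilde V_i^1)-2ES,\qquad\Sigma_j=2^{-j}\sum_{l\le2^j}\sum_iW_i^l(W_i^l)^T,\qquad R_j=R+\Sigma_j^{1/2}\gamma .$$
Exchanging $V_i^1$ and $\tilde V_i^1$ at random shows that $2(S-ES)$ has the law of $R+\sum_i\xi_iW_i^1$. Lemma 2.5, applied conditionally, gives $\delta(2(S-ES),R_0)\lesssim1$.

Next we show that $\delta(R_j,R_{j+1})\lesssim2^{-j/2}$. For $l\le2^j$, exchange the pairs $(V,\tilde V)$ with labels $(i,l)$ and $(i,l+2^j)$ according to independent signs $\xi_{il}$. This preserves their joint law. Condition on the data before the exchanges, and let $A$ be the matrix of their $2^{j+1}n$ differences. With $v=(\xi,-\xi)$,
$$\Sigma_{j+1}=2^{-j-1}AA^T,\qquad\Sigma_j=2^{-j-1}A(I+\operatorname{diag}v)A^T .$$

Given $v$, take $y_0\sim N(0,I)$ and solve
$$\dot y_s=B(v)^T(I+s\operatorname{diag}v)^{-1}y_s,\qquad0\le s<1,$$
with $B$ from Lemma 2.2. The matrix $I+s\operatorname{diag}v$ solves the linear equation for the covariance of $y_s$, so it is that covariance. Hence $\langle f,\dot y_s\rangle$ has standard deviation at most $(1-s)^{-1/2}|B(v)f|$ for every $f$. Thus $y_1$ exists as an $L^2$ limit, and $\langle f_d,y_1-y_0\rangle$ is centered Gaussian with standard deviation at most $2|\mathcal B_dv|$.

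Averaging over the signs by (4) gives $Ee^{\pm c\langle f_d,y_1-y_0\rangle}\le(2d)^C$. The term $R$ is common to $R_j$ and $R_{j+1}$, so $\delta(R_j,R_{j+1})\lesssim2^{-j/2}$.

By the law of large numbers, $R_j\to R+(2\Sigma)^{1/2}\gamma$. This limit is within $\delta_1$ of $N(0,4\Sigma)$. Adding the distances gives $2\delta_0\le C+\delta_1$, and (10) follows. ∎

The next lemma controls the nonlinear part of a $U$-statistic uniformly in its order.

**Lemma 2.6.** *If $\phi$ is a symmetric kernel of order $m$ with $|\phi|\le1$, then*
$$R_n(\phi)=k(U_n(\phi)-E\phi)-\sum_{i\le n}\phi_1(X_i),\qquad\phi_1(x)=E\phi(x,X_2,\dots,X_m)-E\phi,$$
*satisfies $Ee^{c|R_n(\phi)|}\le2$.*

*Proof.* Let $\phi_a=E(\phi\mid X_1,\dots,X_a)-E\phi$, and put
$$D_{a,b}=U_n(\phi_{a+b})-U_n(\phi_a)-U_n(\phi_b).$$
Split $m$ into two nearly equal integers, and continue until all parts equal one. Then $R_n(\phi)/k$ is the sum of the $D_{a,b}$ over all splits. At depth $l\ge0$ there are at most $2^l$ splits, and each has $t:=(a+b)/m\le\min(1,2^{1-l})$.

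For disjoint blocks $Y,Y'$ of $a$ and $b$ observations, the kernel
$$\psi(Y,Y')=\phi_{a+b}(Y,Y')-\phi_a(Y)-\phi_b(Y')$$
is centered in each argument and bounded by $4$. Among $m$ observations there are $s=\lfloor1/t\rfloor$ disjoint pairs of such blocks. The $s^2$ variables $\psi(Y_i,Y_j')$ are projections of $\phi$ onto mutually orthogonal subspaces, so $\|\psi\|_2\le1/s\lesssim t$. Likewise, the $s$ variables $\phi_{a+b}(y,Y_j')-\phi_a(y)$ are orthogonal projections of $\phi(y,\cdot)$, and the $\phi_b(Y_j')$ are orthogonal projections of $\phi$. By this and the symmetric argument, every section of $\psi$ has $L^2$ norm at most $b_*=2/\sqrt s\lesssim\sqrt t$.

The sample contains $q=\lfloor k/t\rfloor$ disjoint pairs of blocks, and $D_{a,b}$ is the average of $q^{-2}\sum_{i,j\le q}\psi(Y_i,Y_j')$ over all permutations of the sample. The moment inequality of Giné, Latała and Zinn [12, Section 3], with the operator norm bounded by the $L^2$ norm, states that for $r\ge2$,
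$$\Big\|\sum_{i,j\le q}\psi(Y_i,Y_j')\Big\|_r\lesssim rq\|\psi\|_2+r^{3/2}q^{1/2}b_*+r^2\|\psi\|_\infty .$$
The right side is $O(rk+r^2)$. With $z=r/k$, we get $\|D_{a,b}\|_r\lesssim\min\{1,t^2(z+z^2)\}$. Therefore
$$\|R_n(\phi)\|_r\lesssim k\sum_{l\ge0}2^l\min\{1,4^{-l}(z+z^2)\}\lesssim kz=r,$$
which gives the exponential moment. ∎

**Proof of Theorem 1.1.** Put $\Gamma_n(t)=U_n(\chi_t)$, so that $H_n=\Gamma_n\circ H$ a.s. We use two standard bounds. Hoeffding's averaging argument [14] gives, for $s\le t$ and $\lambda\ge0$,
$$E\exp\{\lambda\lfloor k\rfloor(\Gamma_n(t)-\Gamma_n(s))\}\le\exp\{\lfloor k\rfloor(t-s)(e^\lambda-1)\}. \tag{11}$$
By (1), comparison with Brownian motion and Gaussian concentration,
$$P\Big\{\sup_{|t-s|\le\ell}|G(t)-G(s)|>z\sqrt\ell\Big\}\le Ce^{-cz^2}\quad\text{for each fixed }s. \tag{12}$$

Let $q=\lfloor k\rfloor+1$, $t_j=j/q$ and $j^*=\min(j,q-j)$. The vectors $(g_{t_j}(X_i))_{0<j<q}$ lie in a narrow set. List their coordinates in the order $t_1,t_{q-1},t_2,t_{q-2},\dots$, so that $t_j$ has number at most $2j^*$. Their sum has the covariance of $(\sqrt k\,G(t_j))_j$.

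Draw this Gaussian vector conditionally on the sum, according to Theorem 1.5, and then draw $G$ conditionally on its grid values. By Lemma 2.6, the error
$$\mathcal E(t)=k(\Gamma_n(t)-t)-\sqrt k\,G(t)$$
satisfies $Ee^{c|\mathcal E(t_j)|}\lesssim1+j^*$. This also holds for $j=0$, where $\mathcal E$ vanishes.

For $t_j\le t\le t_{j+1}$, monotonicity gives
$$|\mathcal E(t)|\le|\mathcal E(t_j)|+k\{\Gamma_n(t_{j+1})-\Gamma_n(t_j)\}+1+\sqrt k\,|G(t)-G(t_j)| .$$
By (11) and (12), the supremum $\mathcal E_j$ of $|\mathcal E|$ over this cell satisfies $Ee^{c\mathcal E_j}\lesssim1+j^*$, with a smaller $c$. Since $\sum_j(1+j^*)^{-2}\lesssim1$, Markov's inequality yields
$$P\{c\,\mathcal E_j>3\log(1+j^*)+x+C\text{ for some }j\}\le e^{-x}.$$
On the $j$th cell, $j^*\le1+4kt(1-t)$. Taking $t=H(y)$ proves (2). ∎

**Proof of Corollary 1.2.** By Fubini's theorem,
$$T_n(J)-\theta(J)=-\int_{\mathbb R}\int_{H(y)}^{H_n(y)}J(t)\,dt\,dy .$$
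By (11) and (12), outside an event of probability $Ce^{-cz^2}$, both $\Gamma_n(t)$ and $t+G(t)/\sqrt k$ are at most $\alpha$ for $t\le\alpha_z$ and at least $\beta$ for $t\ge\beta_z$. Only $y$ in $\mathcal Y=\{\alpha_z\le H<\beta_z\}$ then contribute to either functional. Put $\bar H=\min(H,1-H)$. By (2) with $x=z^2$,
$$|T_n(J)-\theta(J)-\Lambda(J)|\lesssim\frac1k\int_{\mathcal Y}\{\log(2+k\bar H(y))+z^2\}\,dy .$$

Let $\ell(t)$ be the Lebesgue measure of $\mathcal Y\cap\{\bar H\ge t\}$. We have
$$\sigma_z^2=\iint_{\mathcal Y^2}\{H(y\wedge y')-H(y)H(y')\}\,dy\,dy' .$$
Considering $H\le1/2$ and $H>1/2$ separately, we get $\ell(t)\le3\sigma_z/\sqrt t$. On $\mathcal Y$ we have $\bar H\ge t_*:=\kappa/(2k)$. The integral in the error bound is therefore at most
$$\ell(t_*)\{\log(2+\kappa)+z^2\}+\int_{t_*}^{1/2}\frac{\ell(t)}t\,dt\lesssim\sigma_z\sqrt{k/\kappa}\,(\log\kappa+z^2). \qquad∎$$

**Proof of Corollary 1.3.** For fixed $z$, we have $\sigma_z\le\sigma(1+|\varphi_n(-z)|+\psi_n(z))=O(\sigma)$. By Corollary 1.2, we may replace $T_{\alpha\beta}-\theta_{\alpha\beta}$ by $\Lambda(\mathbf 1_{[\alpha,\beta]})$.

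Put $\Psi(a,e)=(a+e)^+-a^+-e\mathbf 1\{a\ge0\}$. This function is $1$-Lipschitz in $e$ and vanishes when $|e|\le|a|$. Moreover,
$$\int_t^{t+e}\mathbf 1_{[\alpha,\beta]}=e\,\mathbf 1\{\alpha\le t<\beta\}+\Psi(t-\alpha,e)-\Psi(t-\beta,e).$$
The first term produces $Z$.

For the second term, let $s=\sqrt{\alpha/k}$. Apply (12) on $[0,2^j\alpha]\cap[0,1]$ for $j\ge1$. Outside an event of probability $Ce^{-cz^2}+o(1)$, we have $|G(\alpha)|\le z\sqrt\alpha$, and $|G(t)|\le\sqrt k\,|t-\alpha|$ whenever $|t-\alpha|>zs$. Since $s=o(\alpha)$, we also have $G(t)=G(\alpha)+o_P(\sqrt\alpha)$ uniformly for $|t-\alpha|\le zs$. The set $\{y:|H(y)-\alpha|\le zs\}$ has measure $O(\sigma/\sqrt\alpha)$.

Letting $n$ and then $z$ tend to infinity, we may thus replace $G(H(y))$ by $G(\alpha)$ in this term, with error $o_P(\sigma/\sqrt k)$. Fubini's theorem gives
$$\int\Psi(H(y)-\alpha,-sZ_\alpha)\,dy=\int_0^{sZ_\alpha}\{H^{-1}(\alpha+t)-H^{-1}(\alpha)\}\,dt=\frac\sigma{\sqrt k}\int_0^{Z_\alpha}\varphi_n(u)\,du .$$
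The third term is treated in the same way, using $G(1)=0$. ∎

**Proof of Theorem 1.4.** Fix $N\ge2$ and let $L=1+\lfloor\log_2N\rfloor$. Consider the vectors
$$\big(L^{-1}\mathbf 1\{i\le s\}\,v(j)\big)_{s,j\le N},$$
where $i\le N$ is a label and $v\in[0,1]^N$ is nondecreasing. We claim that they form a narrow set.

Given $w$ and $r$, for each dyadic interval $D$ of labels apply (3) to the vectors $v$ with label in $D$, using the normalized weights and the parameter $rw(D)/L$. There are $L$ dyadic scales, so the total dimension is at most $r$. Each $\{1,\dots,s\}$ is a disjoint union of at most $L$ dyadic intervals. Each interval contributes at most $L/r$ to the squared error before division by $L^2$. This proves the claim.

Apply Theorem 1.5 with $v(j)=g_{j/N}(X_i)$, and extend the Gaussian grid values to independent copies $G_1,\dots,G_N$ of $G$. Between grid points, use monotonicity, (12), and the bound
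$$E\exp\sum_{i\le N}(g_{t+1/N}-g_t)(X_i)\le e^2 .$$
A union bound shows that, with probability at least $1-CN^{-2}$,
$$\max_{s\le N}\sup_t\Big|\sum_{i\le s}\{g_t(X_i)-t-m^{-1/2}G_i(t)\}\Big|\lesssim\log^2N .$$

Carry out this construction independently on consecutive blocks of lengths $2^{2^l}$. By the Borel–Cantelli lemma, the accumulated error at time $n$ is $O(\log^2n)$ a.s. Finally, Lemma 2.6 on the grid $j/n$, together with (11) and the same cell bounds, gives $\sup_t|R_n(\chi_t)|=O(\log n)$ a.s. Multiplying by $m$ and taking $t=H(y)$ completes the proof. ∎
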